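\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Liouville Criterion for High-Order Switch Detection in Filippov Systems with Zeno and Nonunique Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
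\maketitle

\begin{abstract}
This paper gives a condition on the first-order data of a Filippov system under which finite elements with switch detection resolve \emph{all} of its solutions with high order.
We write the system in Stewart's form and freeze its coefficients at a point.
The \emph{Liouville condition} requires that, for all small constant drifts, every solution of the frozen model that stays at a bounded distance from a junction for all positive and negative times has constant multipliers.
Suppose that this holds on a compact set and that the data are analytic.
Then every solution in that set, on a given horizon, is approximated with error and residual $\eps$ by $O(\log^k(1/\eps))$ finite elements of degree $O(\log(1/\eps))$.
The constants do not depend on the solution, which may be Zeno, degenerate or nonunique.
For smooth data we obtain every algebraic order.
For all frozen models outside an algebraic hypersurface the condition is sharp: if it fails, no piecewise polynomial approximation of the model's solutions has a uniform order above one.
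The condition covers relay systems with definite but nonsymmetric coupling and a class of nonconvex gradient flows.
For analytic optimal control problems that satisfy it, with a fixed control grid, discretizations of polylogarithmic size with tolerance $\eps$ are feasible and converge as $\eps\to0$.
A two-sided rate for the optimal value follows under an additional error bound.
\end{abstract}

\section{Introduction}\label{sec:intro}
We ask for which discontinuous differential equations the detection of switches can deliver high accuracy. The systems under consideration read as
\begin{align}\label{eq:pws}
\dot x=f_i(x)\quad\text{if } g_i(x)<g_j(x)\text{ for all } j\neq i,\qquad i\in\J=\{1,\dots,n_f\},
\end{align}
with smooth $f_i$ and $g_i$. On the region boundaries, convex combinations of the vector fields are allowed, following Filippov \cite{Filippov}. We also admit sums of such right-hand sides, which arise with several relays or friction contacts.

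The method of Finite Elements with Switch Detection (FESD) of Nurkanovi\'c, Sperl, Albrecht and Diehl \cite{FESD} moves the element boundaries onto the switching times. Its convergence theorem concerns a given solution with finitely many nondegenerate switches, and it presupposes that enough elements are available. These hypotheses are difficult to secure in optimal control. The solution is not known in advance, the optimizer may steer it into a tangency, and the switches may accumulate for an open set of controls. One would therefore like to bound the number of elements from the data alone, uniformly over all solutions.

\paragraph{Related work:}
Time-stepping methods have order at most one in general \cite{Acary,DontchevLempio}, and their sensitivities need not converge \cite{StewartAnitescu}. High order was obtained by Stewart \cite{Stewart90,Stewart96} for solutions with finitely many regular switches, and by Kastner-Maresch \cite{Kastner} on smooth arcs of one-sided Lipschitz inclusions. FESD combines Stewart's formulation with the free step sizes of \cite{Baumrucker}. It has been carried over to Heaviside systems and projected systems \cite{FESDstep,FESDpds}.

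Another line of research excludes Zeno behavior, that is, the accumulation of switches. Sussmann \cite{Sussmann} bounds the number of switches for a class of piecewise analytic vector fields. Non-Zeno theorems are also known for conewise linear systems \cite{CPS}, strongly regular variational systems \cite{PangShen} and certain bimodal affine systems \cite{Thuan}. In Filippov systems with three or more regions, however, Zeno behavior can be robust. Stable Zeno equilibria have been analyzed by homogeneous approximation \cite{GoebelTeel}, and the truncation of Zeno trajectories is studied in \cite{Caponigro,OrAmes}. We know of no published bound on the number of finite elements that is uniform over Zeno, degenerate and nonunique solutions.

Our proofs use several known ideas. The derivation of uniform estimates from a Liouville theorem by rescaling and doubling follows Pol\'a\v{c}ik, Quittner and Souplet \cite{PQS}. Noetherian chains of Lie derivatives are used to count zeros and switches in \cite{NovikovYakovenko,Sussmann}. One step of Lemma~\ref{lem:rigid} is a variant of the oscillation estimate for the Skorokhod problem \cite{Bernard}. Finally, our frozen model is continuous-time fictitious play, and the Lyapunov functions in Proposition~\ref{prop:classes} are adapted from game theory \cite{Harris,HofbauerSandholm,MondererShapley}.

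\paragraph{Contributions:}
We introduce a Liouville condition (Assumption~\ref{ass:liouville}) on the matrix with entries $\nabla g_i^\top f_j$. This is the matrix from which Stewart predicts the next active set. We prove the following results.
\begin{enumerate}[(1)]
\item Let the data be analytic and let the condition hold on a compact set. On a bounded horizon, every solution in this set consists of $O(\log^k(1/\eps))$ analytic arcs and intervals of length at most $\eps$ (Theorem~\ref{th:count}). The exponent $k$ depends only on the number of regions that meet at a point.
\item Under the same hypotheses, finite elements with $N$ coefficients approximate every such solution with error and residual $O(\exp(-cN^{1/(k+1)}))$. For $C^\infty$ data, elements of degree $p$ attain order $p$ up to a logarithmic factor (Theorem~\ref{th:order}).
\item For nondegenerate matrices, which include the complement of an algebraic hypersurface, there is a dichotomy (Theorem~\ref{th:converse}). Either every analytic system with this matrix at a point has the above rate near that point, or the piecewise constant system with this matrix admits no uniform order above one.
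\item For feasible analytic optimal control problems that satisfy the condition, with a fixed control grid and compact constraints, discretizations of polylogarithmic size with tolerance $\eps$ converge (Theorem~\ref{th:ocp}).
\end{enumerate}
The positive results assume neither finitely many switches, nor transversality, strict complementarity, uniqueness or stability. They show that accurate discrete solutions exist when a small residual is tolerated. Such a tolerance cannot be avoided, cf.\ Example~\ref{ex:spiral}. We do not analyze a solver for the discrete problem or the convergence of sensitivities.

\paragraph{Organization of the paper:}
Section~\ref{sec:systems} defines the frozen model and the Liouville condition. Section~\ref{sec:fe} specifies the finite element solutions. Section~\ref{sec:theory} proves the counting theorem, the approximation theorem and the converse. Section~\ref{sec:ocp} treats optimal control, and Section~\ref{sec:summary} concludes. Two lemmas on real functions are proved in the appendix.

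\paragraph{Notation:}
We write $|\cdot|$ for the maximum norm, $\#I$ for the cardinality of a set, $e$ for a vector of ones, and $a_I$ for the components of $a$ with indices in $I$. Relations that involve multipliers or time derivatives hold almost everywhere. To \emph{split} an interval means to partition it into closed intervals with disjoint interiors. Throughout, $\eps\in(0,\tfrac12]$, and an interval is \emph{short} if its length is at most $\eps$. The positive constants $c$ and $C$ may change from line to line.

\section{Filippov systems and their frozen models}\label{sec:systems}
This section recalls the complementarity form of \eqref{eq:pws}, states our main assumption and verifies it for several classes of systems.

\subsection{The dynamic complementarity system}
Let $\J$ be the disjoint union of \emph{blocks} $\J^1,\dots,\J^\kappa$, one for each summand of the right-hand side. System \eqref{eq:pws} has $\kappa=1$. Let the columns of $E\in\R^{n_f\times\kappa}$ be the indicator vectors of the blocks, and let $F=[f_1,\dots,f_{n_f}]$ and $g=(g_1,\dots,g_{n_f})$ be of class $C^\infty$ on $\R^{n_x}$. Stewart's formulation \cite{FESD,Stewart90,Stewart96} is
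\begin{align}\label{eq:dcs}
\dot x=F(x)\theta,\qquad g(x)=\lambda+E\mu,\qquad E^\top\theta=e,\qquad 0\le\theta\perp\lambda\ge0 .
\end{align}
A \emph{solution} is any absolutely continuous $x$ that satisfies \eqref{eq:dcs} with a measurable $\theta$. Every Filippov solution is a solution in this sense. Constant controls are regarded as states with zero derivative.

An \emph{index set} is a subset $I\subseteq\J$ that meets every block. We put
\begin{align*}
\Theta_I=\{\theta\ge0\mid E^\top\theta=e,\ \supp\theta\subseteq I\},\qquad
V_I=\{d\mid E^\top d=0,\ \supp d\subseteq I\}.
\end{align*}
A vector is \emph{level on $I$} if it is constant on each set $I\cap\J^l$. For $\gamma\in\R^I$, the vector $\Lambda_I(\gamma)\ge0$ is obtained by subtracting from each component the minimum over its block. Thus \eqref{eq:dcs} gives $\lambda=\lambda(x):=\Lambda_\J(g(x))$, and the active set is $\I(x)=\{i\mid\lambda_i(x)=0\}$. Along a solution we have
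\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}g(x)=M(x)\theta,\qquad M(x):=\nabla g(x)^\top F(x).
\end{align*}

\subsection{The frozen model and the Liouville condition}
\begin{definition}[Frozen model]\label{def:model}
Let $M\in\R^{n_f\times n_f}$, a drift $b\in\R^{n_f}$, an index set $I$ and $\delta\ge0$ be given. A \emph{$\delta$-solution of $(M,b)$ on $I$} consists of a Lipschitz function $\gamma$ with values in $\R^I$ and a measurable $\theta$ such that
\begin{align}\label{eq:model}
|\dot\gamma-(M\theta+b)_I|\le\delta,\qquad\theta\in\Theta_I,\qquad\theta_I\perp\lambda:=\Lambda_I(\gamma).
\end{align}
For $\delta=0$ we call it a solution. An \emph{oscillation} is a solution on the whole real line for which $\lambda$ is bounded and $\theta$ is not almost everywhere constant.
\end{definition}
Relation \eqref{eq:model} is invariant under the scaling $(\gamma(t),\theta(t))\mapsto(\gamma(rt)/r,\theta(rt))$ with $r>0$, and under adding a constant level vector to $\gamma$. By scaling, an oscillation occurs at arbitrarily small amplitudes and time scales.

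\begin{assumption}[Liouville condition at $\bar x$]\label{ass:liouville}
There is $b_0>0$ such that, for $|b|<b_0$, the pair $(M(\bar x),b)$ has no oscillation on any index set $I\subseteq\I(\bar x)$.
\end{assumption}

A \emph{rest point of $(M,b)$ on $I$} is a vector $\theta^*\in\Theta_I$ for which $M\theta^*+b$ is level on $I$. It describes a sliding mode. The set $I$ is \emph{regular} for $M$ if $d=0$ is the only $d\in V_I$ for which $Md$ is level on $I$. Equivalently, the matrix
\begin{align}\label{eq:bordered}
\begin{bmatrix}M_{I,I}&E_{I,\bullet}\\ E_{I,\bullet}^\top&0\end{bmatrix}
\end{align}
is invertible, so that the sliding mode is a differential algebraic equation of index two. A regular set has at most one rest point.

We record two facts about solutions of the frozen model.
\begin{enumerate}[(F1)]
\item A nonnegative Lipschitz function has derivative zero at almost all of its zeros. Hence, for almost every $t$, the vector $\theta(t)$ is a rest point on $\{i\in I\mid\lambda_i(t)=0\}$.
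\item If $\lambda$ is bounded on $\R$, then any limit of means of $\theta$ over intervals of diverging length is a rest point on $I$. For any rest point $\theta^*$ on $I$, the vector $\lambda(t)-\lambda(s)-(M\int_s^t(\theta-\theta^*))_I$ is level. If $I$ is regular, it follows that
\begin{align}\label{eq:mean}
\Big|\int_s^t(\theta-\theta^*)\dd\tau\Big|\le C|\lambda(t)-\lambda(s)|.
\end{align}
\end{enumerate}
We call $(M,b)$ \emph{quiet on $I$} if no index set contained in $I$ carries an oscillation, and each of them that has a rest point is regular.

\begin{lemma}\label{lem:quiet}
Under Assumption~\ref{ass:liouville}, the pair $(M(\bar x),b)$ is quiet on $\I(\bar x)$ for all $|b|<b_0$.
\end{lemma}
\begin{proof}
Write $M=M(\bar x)$. Let $\theta^*$ be a rest point of $(M,b)$ on $I$, and suppose that $Md$ is level on $I$ for some $d\in V_I\setminus\{0\}$. Choose $\theta^0\in\Theta_I$ with support $I$ so close to $\theta^*$ that $b'=b+M(\theta^*-\theta^0)$ satisfies $|b'|<b_0$. For small $\eta>0$, the functions $\theta(t)=\theta^0+\eta\sin(t)d$ and $\lambda=0$ define an oscillation of $(M,b')$. This is a contradiction.
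\end{proof}

\begin{example}\label{ex:spiral}
Let $\kappa=1$, $|a|<1$, $g(x)=x\in\R^3$ and
\begin{align*}
F=M=\begin{bmatrix}a&1&-1\\-1&a&1\\1&-1&a\end{bmatrix}.
\end{align*}
From $\lambda=(0,r,0)$ the solution must enter region 1. After the time $r/(1+a)$ it reaches $\lambda=(0,0,r\frac{1-a}{1+a})$, and the pattern repeats cyclically. For $a=0$ this is an oscillation. For $a>0$ infinitely many switches occur in finite time, so no finite number of elements, each in a single mode, represents the solution exactly. For $a<0$ a solution can leave $\lambda=0$ at any time through infinitely many switches. Proposition~\ref{prop:classes} shows that the Liouville condition holds for every $a\neq0$.
\end{example}

\begin{example}\label{ex:loop}
Oscillations can be robust. Let $\kappa=1$, $b=0$, and let $M$ have the rows $(0,0,0)$, $(-1,1,3)$ and $(1,-2,-1)$. Apply the multipliers $(\frac12,0,\frac12)$, $(1,0,0)$ and $(\frac12,\frac12,0)$ for the times $1$, $1$ and $2$. This leads from $\lambda=0$ via $(0,1,0)$ and $(0,0,1)$ back to $0$. Both sliding modes are regular, so the loop persists for all nearby matrices.
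\end{example}

\subsection{Elimination of an active set}\label{sec:schur}
Let $S\subseteq I$ be index sets, let $S$ be regular, and put $D=I\setminus S$. For every $u\in\R^D$ there is a unique vector $Pu\in V_I$ such that
\begin{align*}
(Pu)_D=u\quad\text{and}\quad MPu\text{ is level on }S .
\end{align*}
For each $j\in D$ fix an index $i(j)\in S$ in the same block. Define $(\pi\gamma)_j=\gamma_j-\gamma_{i(j)}$ and the Schur complement $R=\pi MP\in\R^{D\times D}$.

If $A\subseteq D$ and $S\cup A$ is regular, then $R_{A,A}$ is invertible. Indeed, let $u$ be supported on $A$ with $(Ru)_A=0$. Then $Pu\in V_{S\cup A}$ and $MPu$ is level on $S\cup A$, so $u=0$. In particular, suppose that $(M,b)$ is quiet on $I$ and has a rest point on $I$ with support in $S$. This is a rest point on every set between $S$ and $I$. Hence all these sets are regular, and all principal minors of $R$ are nonzero.

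\subsection{Systems that satisfy the Liouville condition}
\begin{proposition}\label{prop:classes}
Let $M=M(\bar x)$, and let $W$ be a diagonal matrix whose diagonal is constant on each block. Either of the following implies Assumption~\ref{ass:liouville}:
\begin{enumerate}[(i)]
\item $d^\top WMd>0$ for all $d\in V_{\I(\bar x)}\setminus\{0\}$, where the entries of $W$ may have any sign;
\item $W$ is positive definite, the bilinear form $d^\top WMd'$ is symmetric on $V_{\I(\bar x)}$, and all index sets in $\I(\bar x)$ are regular.
\end{enumerate}
\end{proposition}
\begin{proof}
In case (i) all index sets are regular as well, since $d^\top W\gamma=0$ if $d\in V_I$ and $\gamma$ is level on $I$. Take any drift and a solution on $I$, defined on $\R$, with bounded $\lambda$. All vectors below are restricted to $I$. Let $\theta^*$ be the rest point from (F2), let $S=\supp\theta^*$, and put $v=\theta^{*\top}W\lambda$.

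(i) We have $\theta^\top W\dot\lambda=0$, and therefore
\begin{align*}
\dot v=-(\theta-\theta^*)^\top W\dot\lambda=-(\theta-\theta^*)^\top WM(\theta-\theta^*).
\end{align*}
By (F1), $\theta$ takes finitely many values. Since $v$ is bounded, $\theta=\theta^*$ outside a set of finite measure, and there $v=0$ by complementarity. The monotone function $v$ thus vanishes identically, and $\theta=\theta^*$.

(ii) Fix $s$ and let $z(t)=\int_s^t(\theta-\theta^*)$. By symmetry, the derivative of $z^\top W\lambda(s)+\frac12z^\top WMz$ equals $(\theta-\theta^*)^\top W\lambda=-v$. Hence
\begin{align*}
\tfrac12z(t)^\top W(\lambda(s)+\lambda(t))=-\int_s^tv\dd\tau .
\end{align*}
The left side is bounded by \eqref{eq:mean}. So the nonnegative Lipschitz function $v$ is integrable, and $\lambda_S\to0$ at $\pm\infty$. For $s<t$ the components of $z(t)$ outside $S$ are nonnegative. Letting $s\to-\infty$ and $t\to\infty$ gives $\int v\le0$, that is, $\lambda_S\equiv0$. Now $\theta(t)$ and $\theta^*$ are both rest points on the active set at time $t$, so they coincide.
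\end{proof}

\begin{example}\label{ex:relay}
The relay system $\dot x\in f(x)-B(x)\operatorname{sign}(c(x))$ has one block with $g=(-c_l,c_l)$ for each switching function. Condition (i) says that $W\nabla c^\top B$, restricted to the active relays, has a positive definite symmetric part for some diagonal $W$. This includes the classical definiteness condition of sliding mode control \cite{Utkin}, and dry friction with independent one-dimensional contacts and prescribed positive normal forces. With $W=\operatorname{diag}(a_l)$ it includes the gradient flow of $\varphi_0(x)+\sum_la_l(x)|c_l(x)|$, provided the active gradients $\nabla c_l$ are independent and the $a_l$ do not vanish. Negative $a_l$ are allowed, although they create repelling sliding modes.

For a single smooth switching surface, the Liouville condition fails exactly where both vector fields are tangent to it. Second-order sliding, studied for instance in \cite{Simpson}, is therefore not covered.
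\end{example}

\section{Finite element solutions}\label{sec:fe}
We now specify the discrete objects. Their definition keeps the two central ingredients of FESD, namely free step sizes and cross complementarity.

\begin{definition}[Finite element solution]\label{def:fe}
A finite element solution of degree $p$ consists of a grid $0=t_0<\dots<t_{N_{\mathrm{FE}}}=T$ and of polynomials $\hat x,\hat\theta,\hat\lambda,\hat\mu$ of degree at most $p$ on each element $[t_n,t_{n+1}]$. We require that $\hat x$ is continuous on $[0,T]$, and that
\begin{align}\label{eq:cross}
\hat\theta(t)\in\Theta_\J,\qquad\hat\lambda(t')\ge0,\qquad\hat\theta(t)^\top\hat\lambda(t')=0
\end{align}
for all $t,t'$ in the same element. Its \emph{residual} is
\begin{align*}
\sum_n(t_{n+1}-t_n)\max_{[t_n,t_{n+1}]}|\dot{\hat x}-F(\hat x)\hat\theta|+\max_n\max_{[t_n,t_{n+1}]}|g(\hat x)-\hat\lambda-E\hat\mu| .
\end{align*}
\end{definition}

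If the residual is $\varrho$, then $|\hat\lambda-\lambda(\hat x)|\le2\varrho$, because $\hat\lambda$ has a zero in every block. Now evaluate the polynomials at the stage points of a $p$-stage collocation method. The Runge--Kutta relations between states and stage derivatives hold exactly, and so do the cross complementarity conditions within each element. The dynamics, the equation for $g$ and the continuity of $\lambda$ across elements hold up to a multiple of the residual. The step equilibration conditions of \cite{FESD} are not imposed.

\begin{lemma}\label{lem:limit}
Every uniformly bounded sequence of trajectories $\hat x$ of finite element solutions with residuals $\varrho\to0$ has a subsequence that converges uniformly to a solution of \eqref{eq:dcs}.
\end{lemma}
\begin{proof}
We have $\hat x(t)=\hat x(0)+\int_0^tF(\hat x)\hat\theta+O(\varrho)$. Along a subsequence, $\hat x\to x$ uniformly and $\hat\theta\to\theta$ weakly$^*$, with $\theta\in\Theta_\J$. Then $\dot x=F(x)\theta$. Moreover $0\le\hat\theta^\top\lambda(\hat x)\le2\kappa\varrho$, which gives $\theta^\top\lambda(x)=0$.
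\end{proof}

\section{Convergence theory}\label{sec:theory}
The proof of the main theorem is an induction on the number of undecided indices. In each step, the time interval is split into polylogarithmically many pieces, on each of which one more index is known to be always active or always inactive. We first carry out such a step for the frozen model, and then transfer it to the nonlinear system.

\subsection{Settling in the frozen model}
Throughout this subsection, $(M,b)$ is quiet on $I$, and the constants depend only on $M$, $b$ and $I$.

\begin{lemma}\label{lem:rigid}
Let $\theta^*$ be a rest point on $I$ with support $S$. If a solution on $I$ is defined on $\R$ and $\lambda_S$ is bounded, then $\lambda_S\equiv0$.
\end{lemma}
\begin{proof}
Let $D=I\setminus S$ and $\zeta(t)=\int_0^t(\theta-\theta^*)\in V_I$. The vector $\zeta-P\zeta_D$ lies in $V_S$. By (F2), its image under $M$ agrees on $S$ with $\lambda_S(t)-\lambda_S(0)$ up to a level vector. Since $S$ is regular, $\zeta-P\zeta_D$ is bounded. Applying $\pi$ to the level vector in (F2), we obtain
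\begin{align}\label{eq:skorokhod}
\lambda_D(t)=R\zeta_D(t)+O(1).
\end{align}
Each $\zeta_j$ with $j\in D$ is nondecreasing, and it is constant on intervals where $\lambda_j>0$.

We claim that $\zeta_D$ is bounded. Otherwise, the range of $s(t)=e^\top\zeta_D(t)$ contains one of the two half-lines with endpoint $0$. Write $\zeta_D(t)=z(s(t))$. The components of $z$ are nondecreasing and $e^\top z(s)=s$, so $z$ is Lipschitz. Along a sequence $r\to\infty$, the functions $z(rs)/r$ converge locally uniformly on the half-line to a function $z^\infty$ with the same properties. By \eqref{eq:skorokhod} we have $Rz^\infty\ge0$, and $z_j^\infty$ is locally constant wherever $(Rz^\infty)_j>0$.

At an interior point of differentiability, let $A=\{j\mid\dot z_j^\infty>0\}$. This set is nonempty because $e^\top\dot z^\infty=1$. For $j\in A$ the function $(Rz^\infty)_j$ attains its minimum $0$ at this point. Hence $R_{A,A}\dot z_A^\infty=0$, which contradicts Section~\ref{sec:schur}.

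Thus $\zeta$ and $\lambda$ are bounded. There is no oscillation, so $\theta$ is constant, and the constant is $\theta^*$ because $\zeta$ is bounded. Complementarity gives $\lambda_S\equiv0$.
\end{proof}

The next lemma is the quantitative form of the Liouville condition. A trajectory that is close to a junction at two distant times must slide \emph{exactly} in between.

\begin{lemma}[Settling]\label{lem:settle}
There are $K,\delta>0$ with the following property. Let a $\delta$-solution on $I$ be defined on $[t_a,t_b]$, and suppose that
\begin{align*}
|\lambda(t_a)|\le r,\qquad|\lambda(t_b)|\le r,\qquad t_b-t_a\ge2Kr
\end{align*}
for some $r>0$. Then $(M,b)$ has a rest point $\theta^*$ on $I$, and $\lambda_i=0$ on $[t_a+Kr,t_b-Kr]$ for all $i\in\supp\theta^*$.
\end{lemma}
\begin{proof}
By scaling, let $r=1$. The mean $\bar\theta\in\Theta_I$ of $\theta$ makes $(M\bar\theta+b)_I$ level up to an error $\delta+1/K$. If there is no rest point, compactness of $\Theta_I$ shows that the hypotheses cannot be met for small $\delta$ and large $K$. So let $\theta^*$ be the unique rest point, and let $S$ be its support.

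Suppose that for every integer $n$ the assertion fails with $K=n^2$ and $\delta=1/n$. Then $w=|\lambda_S|$ is positive at a time $t$ that has distance at least $n^2$ from $t_a$ and $t_b$. Lemma~\ref{lem:doubling} gives a time $\tau$ with
\begin{align*}
m:=w(\tau)>0,\qquad|\tau-t|\le nm,\qquad w\le2m\ \text{ on }[\tau-nm,\tau+nm]\cap[t_a,t_b].
\end{align*}
If this window contains $t_a$ or $t_b$, then $n^2\le2nm$, that is, $m\ge n/2$.

Rescale the window by setting $\lambda^n(s)=\lambda(\tau+ms)/m$ and $\theta^n(s)=\theta(\tau+ms)$, and normalize the rescaled function $\gamma^n$ by $\gamma^n(0)=\lambda^n(0)$. These are $1/n$-solutions with a common Lipschitz constant. Pass to a subsequence along which the rescaled windows converge to a closed interval $\Omega\ni0$ and each $\lambda_i^n(0)$ converges in $[0,\infty]$. Let $I'\supseteq S$ be the set of indices with a finite limit. On bounded time intervals, the other indices are inactive for large $n$. After a further extraction, $\gamma^n_{I'}$ converges locally uniformly and $\theta^n$ converges weakly$^*$. The limit is a solution of $(M,b)$ on $I'$, defined on $\Omega$, with
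\begin{align*}
|\lambda_S|\le2,\qquad|\lambda_S(0)|=1 .
\end{align*}

A finite endpoint of $\Omega$ is a limit of images of $t_a$ or $t_b$, at which $|\lambda^n|\le1/m\le2/n$. Therefore $\lambda=0$ at such an endpoint, and we continue the solution beyond it by $\theta=\theta^*$ and $\lambda=0$. We have obtained a solution on $\R$. Since $\theta^*$ is also a rest point on $I'$, this contradicts Lemma~\ref{lem:rigid}.
\end{proof}

\begin{lemma}[Splitting]\label{lem:split}
Let $\delta$ be as in Lemma~\ref{lem:settle}. For any $\delta$-solution on $I$, a time interval of length at most one splits into at most $C\log(1/\eps)$ intervals, each of one of the following types:
\begin{enumerate}[(a)]
\item the interval is short;
\item some $\lambda_j$ is positive on the whole interval;
\item there is a rest point $\theta^*$ on $I$, and $\lambda_i=0$ on the whole interval for all $i\in\supp\theta^*$.
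\end{enumerate}
\end{lemma}
\begin{proof}
All three types are inherited by subintervals, so it suffices to construct a cover. Let $L\ge1$ be a Lipschitz constant for $\lambda$, put $r_n=2^{-n}$, and let $n_*$ be the first index with $r_{n_*}\le\eps$. Denote by $H_n$ the convex hull of $\{t\mid|\lambda(t)|\le r_n\}$, which may be empty.

First, divide the whole interval into $O(1)$ pieces of length at most $1/(4L)$. Those that contain a point outside $H_0$ are of type (b).

By Lemma~\ref{lem:settle}, each $H_n$ is covered by at most one interval of type (c) and two intervals of length at most $Kr_n$. Divide the latter into $O(1)$ pieces of length at most $r_n/(4L)$. If a piece contains a point outside $H_{n+1}$, then $|\lambda|>r_n/2$ at that point, so the piece is of type (b). Hence $H_n\setminus H_{n+1}$ is covered by $O(1)$ intervals of types (b) and (c). For $n=n_*$ all pieces are short, which takes care of $H_{n_*}$.
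\end{proof}

\subsection{Counting the arcs of a solution}
Fix a point $\bar x$ and write $\bar M=M(\bar x)$. Let $S\subseteq\I(\bar x)$ be regular for $\bar M$. For $x$ near $\bar x$, there is a unique vector $\theta^S(x)$ supported on $S$ such that $E^\top\theta^S(x)=e$ and $M(x)\theta^S(x)$ is level on $S$. No sign condition is imposed on it. The sliding vector field $X^S=F\theta^S$ is smooth near $\bar x$, and analytic if the data are.

A time interval is an \emph{arc with defect $\omega$} if, for some such $S$,
\begin{align*}
\lambda_S(x(t))=0\quad\text{and}\quad|\theta(t)-\theta^S(x(t))|\le\omega
\end{align*}
on this interval. We treat two cases simultaneously:
\begin{enumerate}
\item[(A)] $F$ and $g$ are analytic, $h=1$ and $\sigma=0$;
\item[(S)] $F$ and $g$ are of class $C^\infty$, an integer $p\ge1$ is fixed, $h\in(0,1]$ and $\sigma=h^p$.
\end{enumerate}

\begin{proposition}\label{prop:local}
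Suppose that Assumption~\ref{ass:liouville} holds at $\bar x$, and let $k=2(\#\I(\bar x)-\kappa)+1$. There are a neighborhood $U$ of $\bar x$ and a constant $C$, both independent of $\eps$ and $h$, with the following property. For every solution in $U$, a time interval of length at most $h$ splits into at most $C\log^k(1/\eps)$ intervals, each of which is short or an arc with defect $C\sigma$.
\end{proposition}
\begin{proof}
Call an interval \emph{good} if it is short or an arc with defect $C\sigma$. We take $U$ so small that $\I(x)\subseteq\I(\bar x)$ on $U$, and we shrink it finitely many times below, independently of the solution.

Consider index sets $S\subseteq I\subseteq\I(\bar x)$ such that $(\bar M,0)$ has a rest point $\theta^*$ on $I$ with support in $S$. A time interval is \emph{of class $(S,I)$} if $\lambda_S=0$ and $\theta\in\Theta_I$ on it. Put $D=I\setminus S$. Steps 1--3 prove, by induction on $\#D$, that
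\begin{align}\label{eq:claim}
\text{an interval of class $(S,I)$ splits into at most $C\log^{2\#D}(1/\eps)$ good intervals.}
\end{align}

\textbf{Step 1: the reduced system.}
By Lemma~\ref{lem:quiet} and Section~\ref{sec:schur}, the matrices $P(x)$ and $R(x)$ associated with $M(x)$ are smooth on $U$, and the principal submatrices of $R(x)$ have bounded inverses. On an interval of class $(S,I)$, the vector $M(x)\theta$ is level on $S$. With $u=\theta_D$ and $y=\lambda_D=\pi g(x)$ we therefore have
\begin{align}\label{eq:reduced}
\theta=\theta^S(x)+P(x)u,\qquad\dot y=\psi(x)+R(x)u,\qquad0\le u\perp y\ge0,
\end{align}
where $\psi=\pi M\theta^S$. If $D=\emptyset$, the interval is an arc with defect zero, which starts the induction.

In general, let $A=\{j\in D\mid y_j(t)=0\}$. For almost every $t$, the vector $u$ is supported on $A$ and $\dot y_A=0$. Thus $u_A=-R_{A,A}(x)^{-1}\psi_A(x)$, and
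\begin{align}\label{eq:selfbound}
|u|+|\theta-\theta^S(x)|+|\dot x-X^S(x)|\le C_1|\psi(x)| .
\end{align}
However irregular the remaining switches are, their effect is bounded by the drift $\psi$ that causes them.

\textbf{Step 2: freezing the reduced drift.}
Let $\psi_j$ be the $j$-th Lie derivative of $\psi$ along $X^S$, and let $w_j(t)=\psi_j(x(t))$. By \eqref{eq:selfbound}, for each fixed $j$,
\begin{align*}
|\dot w_j-w_{j+1}|\le C|w_0| .
\end{align*}
In case (A), the ring of analytic germs at $\bar x$ is Noetherian. So for some $\nu\ge1$, the components of $\psi_\nu$ lie in the ideal generated by those of $\psi_0,\dots,\psi_{\nu-1}$. For small $U$ this gives $|\dot w_{\nu-1}|\le C\max_{j<\nu}|w_j|$. In case (S), we take $\nu=p+1$ and use $|\dot w_{\nu-1}|\le C=C\sigma h^{1-\nu}$.

In both cases Lemma~\ref{lem:steady} applies, with a number $\delta_1\in(0,1]$ that is fixed in Step 3. It yields $O(\log(1/\eps))$ pieces, each of which is short or contains a time $s$ such that
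\begin{align*}
|w_0(t)-w_0(s)|\le\delta_1\max\{|w_0(s)|,\sigma\}\quad\text{on the whole piece.}
\end{align*}
If $|w_0(s)|\le\sigma$, the piece is good by \eqref{eq:selfbound}. Otherwise, put $\beta=|w_0(s)|>0$, $v=w_0(s)/\beta$, $\tilde y=y/\beta$ and $\tilde u=u/\beta$. With $\bar R=R(\bar x)$ and $\bar P=P(\bar x)$, we obtain
\begin{align}\label{eq:normalized}
|\dot{\tilde y}-v-\bar R\tilde u|\le C(\delta_1+\diam U),\qquad0\le\tilde u\perp\tilde y\ge0,\qquad|\tilde u|\le2C_1,\qquad|v|=1 .
\end{align}
The constants in \eqref{eq:normalized} do not depend on $\beta$ or $\delta_1$, and they remain valid when $U$ shrinks.

\textbf{Step 3: return to the frozen model.}
Choose $\theta^0\in\Theta_S$ with support exactly $S$ and close to $\theta^*$, and then a small $\eta>0$. Define
\begin{align*}
\tilde\theta=\theta^0+\eta\bar P\tilde u,\qquad b(v)=\bar M(\theta^*-\theta^0)+\eta v,
\end{align*}
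where $v$ is extended by zero outside $D$. The choice can be made once and for all so that $\tilde\theta\in\Theta_I$ whenever $\tilde u\ge0$ and $|\tilde u|\le2C_1$, and so that $|b(v)|<b_0$ whenever $|v|=1$.

The vector $\bar M\tilde\theta+b(v)=\bar M\theta^*+\eta(\bar M\bar P\tilde u+v)$ is level on $S$, and its image under $\pi$ is $\eta(v+\bar R\tilde u)$. Define $\tilde\gamma(t)\in\R^I$ by
\begin{align*}
\tilde\gamma_S(t)=\int_s^t(\bar M\tilde\theta+b(v))_S\dd\tau,\qquad\pi\tilde\gamma=\eta\tilde y .
\end{align*}
Then $\Lambda_I(\tilde\gamma)$ equals $0$ on $S$ and $\eta\tilde y$ on $D$. By \eqref{eq:normalized}, the pair $(\tilde\gamma,\tilde\theta)$ is a $\delta'$-solution of $(\bar M,b(v))$ on $I$, with $\delta'=C\eta(\delta_1+\diam U)$.

For each unit vector $v_0$ the pair $(\bar M,b(v_0))$ is quiet, so Lemma~\ref{lem:settle} provides a number $\delta(v_0)>0$. Finitely many of the sets $\{v\mid\eta|v-v_0|<\delta(v_0)/2\}$ cover the unit sphere. Fix $\delta_1$ and $U$ so that $\delta'\le\delta(v_0)/2$ for these finitely many $v_0$. Then $(\tilde\gamma,\tilde\theta)$ is a $\delta(v_0)$-solution of $(\bar M,b(v_0))$ for one of them, and Lemma~\ref{lem:split} splits the piece into $O(\log(1/\eps))$ intervals.

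Intervals of type (a) are good. On an interval of type (b), some $y_j$ with $j\in D$ is positive, so the interval is of class $(S,I\setminus\{j\})$. For type (c), note that a rest point of $(\bar M,b(v_0))$ on $I$ cannot be supported in $S$. If it were, it would equal $\theta^0$ by the regularity of $S$, whereas $\pi(\bar M\theta^0+b(v_0))=\eta v_0\neq0$. Hence some $y_j$ with $j\in D$ vanishes identically, and the interval is of class $(S\cup\{j\},I)$.

In both cases $\#D$ has dropped by one, and $\theta^*$ is still a rest point with the required support. Steps 2 and 3 each cost one logarithmic factor. This proves \eqref{eq:claim}.

\textbf{Step 4: conclusion.}
We show by induction on $\#I$ that an interval on which $\theta\in\Theta_I$ splits into at most $C\log^{2(\#I-\kappa)+1}(1/\eps)$ good intervals. On such an interval, every block has an active index in $I$ at all times, so $\lambda_I=\Lambda_I(g_I(x))$. For small $U$, the pair $(g_I(x),\theta)$ is a $\delta$-solution of $(\bar M,0)$ on $I$, and we apply Lemma~\ref{lem:split}.

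On an interval of type (b) we have $\theta\in\Theta_{I\setminus\{j\}}$, and the induction hypothesis applies. This type cannot occur if $\#I=\kappa$. An interval of type (c) is of class $(\supp\theta^*,I)$ with $\#D\le\#I-\kappa$, and \eqref{eq:claim} applies. The choice $I=\I(\bar x)$ proves the proposition.
\end{proof}

For a compact set $\K\subset\R^{n_x}$ we define
\begin{align}\label{eq:k}
k=2\max_{x\in\K}(\#\I(x)-\kappa)+1 .
\end{align}

\begin{theorem}[Number of arcs]\label{th:count}
Let $F$ and $g$ be analytic, and let Assumption~\ref{ass:liouville} hold at every point of a compact set $\K$. There is a constant $C$ such that, for every solution $x:[0,T]\to\K$ and every $\eps\in(0,\frac12]$, the interval $[0,T]$ splits into at most
\begin{align*}
C(1+T)\log^k(1/\eps)
\end{align*}
intervals of two kinds. Either the interval has length at most $\eps$, or $x$ and $\theta$ are analytic on it and satisfy $\lambda_S=0$ and $\theta\in\Theta_S$ for a fixed index set $S$.
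\end{theorem}
\begin{proof}
Cover $\K$ by finitely many balls whose doubles lie in neighborhoods from Proposition~\ref{prop:local}. The speed is bounded on $\K$. Hence there is $h_0\in(0,1]$ such that a solution stays in one of these neighborhoods during any time interval of length $h_0$. Split $[0,T]$ into $\lceil T/h_0\rceil$ such intervals and apply case (A) of the proposition.
\end{proof}

In particular, the set of times at which a solution fails to be analytic has box dimension zero.

\subsection{Order of approximation}
\begin{theorem}[Approximation of all solutions]\label{th:order}
Let Assumption~\ref{ass:liouville} hold at every point of a compact set $\K$, let $k$ be given by \eqref{eq:k}, and fix $\bar T>0$. The following holds for every solution $x:[0,T]\to\K$ with $T\le\bar T$, with constants that do not depend on the solution.
\begin{enumerate}[(a)]
\item Let $F$ and $g$ be analytic. For every $\eps\in(0,\frac12]$ there is a finite element solution with at most $C\log^k(1/\eps)$ elements and degree at most $C\log(1/\eps)$, whose residual and error $\max|\hat x-x|$ are at most $\eps$.
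\item Let $F$ and $g$ be of class $C^\infty$ and let $p\ge1$. For every $h\in(0,\frac12]$ there is a finite element solution of degree $p$ with at most $C_ph^{-1}\log^k(1/h)$ elements, whose residual and error are at most $C_ph^p$.
\end{enumerate}
In both cases $\hat x=x$ at the grid points.
\end{theorem}
\begin{proof}
Let $h_0$ be as in the proof of Theorem~\ref{th:count}. Split $[0,T]$ into intervals of length at most $h_0$ in case (a), and at most $\min\{h,h_0\}$ in case (b). Apply Proposition~\ref{prop:local} to each of them, with a parameter $\eps'$ in place of $\eps$. The resulting intervals are the elements.

On an element of length at most $\eps'$, let $\hat x$ be the linear interpolant of $x$. Let $\hat\lambda$ and $\hat\mu$ be the exact values at the left endpoint $t_n$, and let $\hat\theta$ be a constant vector in $\Theta_{\I(x(t_n))}$. Then \eqref{eq:cross} holds. The error and the contribution to each term of the residual are $O(\eps')$.

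On an arc with index set $S$, let $z$ solve $\dot z=X^S(z)$ with $z(t_n)=x(t_n)$. Only finitely many fields $X^S$ occur, so we may decrease $h_0$ such that $z$ exists on the element and stays in the domain of $X^S$. Gronwall's inequality gives $|\dot x-\dot z|\le C\sigma$. Let $z_p$, $\theta_p$ and $g_p$ be the Taylor polynomials of degree $p$ at $t_n$ of $z$, $\theta^S(z)$ and $g(z)$. Their errors, and the error of $\dot z_p$, are at most $C_ph^p$ in case (b). In case (a) they are at most $C2^{-p}$ with $C$ independent of $p$, since for small $h_0$ the three functions are holomorphic and uniformly bounded on a disc of radius $4h_0$. Let $\omega$ be the sum of this error bound and $\sigma$.

Add a linear function to $z_p$ so that the result $\hat x$ agrees with $x$ at both endpoints. Then $|\dot{\hat x}-\dot x|+|\hat x-x|\le C\omega$. The polynomial $\theta_p$ is supported on $S$ and satisfies $E^\top\theta_p=e$ and $|\theta_p-\theta|\le C\omega$. Let $\theta^{\mathrm c}$ be the barycenter of $\Theta_S$, fix $i_l\in S\cap\J^l$ for each block, and set
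\begin{align*}
\hat\theta=\frac{\theta_p+\eta\theta^{\mathrm c}}{1+\eta},\qquad\hat\mu_l=(g_p)_{i_l},\qquad\hat\lambda_S=0,\qquad\hat\lambda_j=(g_p)_j-\hat\mu_l+\eta\quad(j\in\J^l\setminus S).
\end{align*}
For $\eta=C'\omega$ with a sufficiently large $C'$, these polynomials satisfy \eqref{eq:cross}. They differ from the exact multipliers by $O(\omega)$.

Altogether, the residual and the error are at most $C(\omega+N_{\mathrm{FE}}\eps')$. In case (b) choose $\eps'=h^{p+2}$. In case (a) choose $\eps'=c\eps^2$ with a small $c$, and $p=\lceil C\log(1/\eps)\rceil$ with a large $C$.
\end{proof}

In case (a) the number of coefficients is $N=O(\log^{k+1}(1/\eps))$. The error is therefore $O(\exp(-cN^{1/(k+1)}))$.

\subsection{Necessity of the Liouville condition}
A matrix $M$ is \emph{nondegenerate} if, whenever $(M,0)$ has a rest point on an index set $I$, the set $I$ is regular and the rest point has support $I$. This holds if all determinants of \eqref{eq:bordered} and all numerators in Cramer's rule for the sliding multipliers are nonzero. None of these polynomials vanishes at the identity matrix. Hence all matrices outside an algebraic hypersurface are nondegenerate. So are the matrix of Example~\ref{ex:spiral} with $a=0$ and that of Example~\ref{ex:loop}.

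A piecewise polynomial with degrees $p_n$ on its pieces has \emph{size} $\sum_n(p_n+1)$. Its breakpoints are arbitrary, and it may be discontinuous. Any Lipschitz function is approximated with error $O(1/N)$ by piecewise polynomials of size $N$.

\begin{theorem}[Dichotomy]\label{th:converse}
For a nondegenerate matrix $M$ the following are equivalent.
\begin{enumerate}[(a)]
\item The pair $(M,0)$ has no oscillation on any index set.
\item For every analytic system \eqref{eq:dcs} and every point $\bar x$ with $\I(\bar x)=\J$ and $M(\bar x)=M$, the conclusion of Theorem~\ref{th:order}(a) holds for some compact neighborhood $\K$ of $\bar x$.
\item For the piecewise constant system with $F=M$ and $g(x)=x$, there are $\alpha>1$, $C>0$ and a neighborhood $\K$ of $0$ with the following property. For all $N\ge1$, every solution $x:[0,T]\to\K$ with $T\le1$ lies within uniform distance $CN^{-\alpha}$ of a piecewise polynomial of size at most $N$.
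\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{(a) implies (b).}
The pair $(M,0)$ is quiet. For $x$ near $\bar x$ and small $b$, a solution of $(M(x),b)$ on $I$ is a $\delta$-solution of $(M,0)$. Suppose that it is defined on $\R$ with bounded $\lambda$. By Lemma~\ref{lem:settle} and nondegeneracy, $I$ is regular for $M$ and $\lambda\equiv0$. The set $I$ is then also regular for $M(x)$, so $\theta$ is constant by (F1). Thus Assumption~\ref{ass:liouville} holds near $\bar x$, and Theorem~\ref{th:order} applies.

\textbf{(b) implies (c).}
This is immediate, with any $\alpha$.

\textbf{(c) implies (a).}
Suppose that there is an oscillation on $I$, and put $\rho=|\lambda|$. By (F2) and nondegeneracy, $I$ is regular and has a rest point with support $I$. By \eqref{eq:mean} there is $L>0$ such that
\begin{align}\label{eq:zeros}
\text{every $\lambda_j$, $j\in I$, has a zero in $[s,t]$ if } t-s\ge\tfrac L2\max\{\rho(s),\rho(t)\},
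\end{align}
because $\theta_j=0$ on an interval where $\lambda_j>0$. The function $\rho$ does not vanish identically, since $\theta$ is not constant. Take a component of $\{\rho>0\}$. If it is bounded, replace the oscillation by the periodic repetition of this piece. In either case we have a solution on $\R$ with $\rho\le\bar\rho<\infty$, and with $\rho>0$ almost everywhere on a half-line.

A \emph{hump} of $\lambda_j$ is a bounded component of $\{\lambda_j>0\}$. Its \emph{height} is the maximum of $\lambda_j$ on it. Let $\rho(t)>0$. Lemma~\ref{lem:doubling} gives $\tau$ and $m=\rho(\tau)$ such that $t\in[\tau-Lm,\tau+Lm]$ and $\rho\le2m$ on this window. Choose $j$ with $\lambda_j(\tau)=m$. By \eqref{eq:zeros}, the window contains a hump of $\lambda_j$ of height $H\ge m$, and $t$ is within distance $2LH$ of its left endpoint.

Take an interval of large length $T$ in the half-line, and let $\Omega$ be its enlargement by $2L\bar\rho$ on both sides. We have just covered almost all of this interval by intervals of length $4LH$, one for each hump in $\Omega$. Consequently, for some $j$, the heights $H_1\ge H_2\ge\dots$ of the humps of $\lambda_j$ in $\Omega$ satisfy
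\begin{align}\label{eq:heights}
\sum_nH_n\ge\frac{T}{4Ln_f}.
\end{align}

Normalize $\gamma=\lambda$ at the left endpoint of $\Omega$, and rescale $\Omega$ to an interval $[0,T_0]$. The rescaled function $\gamma$ is bounded by $CT_0$. Let the components outside $I$ start at $C'T_0$, with $C'$ so large that they never become active. For a small $T_0$ independent of $T$, this is a solution in $\K$ of the system in (c). Undoing the scaling, we find for every $N$ a piecewise polynomial $\hat\gamma$ of size at most $N$ such that $\hat\lambda_j=\Lambda_I(\hat\gamma)_j$ satisfies
\begin{align*}
|\hat\lambda_j-\lambda_j|\le e_N:=CTN^{-\alpha}\quad\text{on }\Omega .
\end{align*}

The function $\hat\lambda_j$ is a maximum of at most $n_f$ piecewise polynomials $\hat\gamma_j-\hat\gamma_i$. Hence $\{\hat\lambda_j>e_N\}$ has at most $n_fN$ components. Every hump of height above $2e_N$ contains one of them. Thus $H_n\le\min\{\bar\rho,2e_N\}$ for $n>n_fN$, and
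\begin{align*}
\sum_nH_n\le n_f\bar\rho+n_f\sum_{N\ge1}\min\{\bar\rho,2CTN^{-\alpha}\}=O(T^{1/\alpha}).
\end{align*}
Since $\alpha>1$, this contradicts \eqref{eq:heights} for large $T$.
\end{proof}

By Proposition~\ref{prop:classes} and Example~\ref{ex:loop}, both sides of the dichotomy occur on open sets of matrices already for three regions.

\section{Consequences for direct optimal control}\label{sec:ocp}
Let $F=F(x,u)$ depend on a control. We fix a grid on $[0,T]$ with $N_{\mathrm{ctrl}}$ intervals, on which the control takes the constant values $\mathbf q=(q_0,\dots,q_{N_{\mathrm{ctrl}}-1})$. Consider the problem
\begin{subequations}\label{eq:ocp}
\begin{align}
\min_{\mathbf q,\,x(\cdot)}\quad&\varphi(x(T),\mathbf q)\\
\text{s.t.}\quad&x\text{ solves \eqref{eq:dcs} with the control }\mathbf q\in Q^{N_{\mathrm{ctrl}}},\quad x(0)=\bar x_0,\\
&x(t)\in\K\ \text{ for }t\in[0,T],\qquad x(T)\in\K_{\mathrm{end}}.\label{eq:state}
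\end{align}
\end{subequations}
The sets $Q$, $\K$ and $\K_{\mathrm{end}}$ are compact and $\varphi$ is Lipschitz. Integral costs can be included as additional states. If a control has several solutions, the minimum is taken over all of them. Denote the optimal value by $\varphi^*$.

In the discrete problem $(\mathrm P_\eps)$, we replace $x$ by a continuous function $\hat x$ with $\hat x(0)=\bar x_0$. On each control interval, $\hat x$ belongs to a finite element solution with at most $C_0\log^k(1/\eps)$ elements, degree at most $C_0\log(1/\eps)$ and residual at most $\eps$. The sets in \eqref{eq:state} are replaced by their closed $\eps$-neighborhoods. Denote the infimum of $(\mathrm P_\eps)$ by $\varphi_\eps$.

\begin{theorem}\label{th:ocp}
Let $F$ and $g$ be analytic, and let Assumption~\ref{ass:liouville} hold for $M(x,u)=\nabla g(x)^\top F(x,u)$ at all points of $\K\times Q$. Suppose that \eqref{eq:ocp} is feasible. If $C_0$ is sufficiently large, then the following statements are true.
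\begin{enumerate}[(a)]
\item For every $\eps\in(0,\frac12]$, problem $(\mathrm P_\eps)$ is feasible and $\varphi_\eps\le\varphi^*+C\eps$.
\item We have $\varphi_\eps\to\varphi^*$ as $\eps\to0$. Every sequence of feasible points of $(\mathrm P_\eps)$, $\eps\to0$, with objective values $\varphi_\eps+o(1)$ has a subsequence that converges uniformly to a minimizer of \eqref{eq:ocp}.
\item Suppose in addition that, for some $\alpha\in(0,1]$, every feasible point of $(\mathrm P_\eps)$ lies within distance $C\eps^\alpha$ of a feasible point of \eqref{eq:ocp}. Then $|\varphi_\eps-\varphi^*|\le C\eps^\alpha$.
\end{enumerate}
\end{theorem}
\begin{proof}
Regard the control as a constant state, and apply Theorem~\ref{th:order}(a) with the compact set $\K\times Q$ on each control interval. The construction leaves constant components unchanged and interpolates at the endpoints. Hence every feasible point of \eqref{eq:ocp} lies within distance $\eps$ of a feasible point of $(\mathrm P_\eps)$ with the same control. This proves (a).

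By Lemma~\ref{lem:limit} and compactness, any sequence as in (b) has a subsequence that converges to a feasible point of \eqref{eq:ocp}. By (a), the objective value of the limit is at most $\varphi^*$. This proves (b). Statement (c) follows from (a) and the Lipschitz continuity of $\varphi$.
\end{proof}

\begin{remark}
The error bound in (c) holds, for example, if the inclusion is one-sided Lipschitz uniformly in $u$ and all its solutions from $\bar x_0$ satisfy \eqref{eq:state}. To see this, note that $\lambda_S(\hat x(t))\le2\eps$ for $S=\supp\hat\theta(t)$. For small $\eps$, the \L{}ojasiewicz inequality \cite{BM} gives a point $\tilde x$ with $\lambda_S(\tilde x)=0$ and $|\tilde x-\hat x(t)|\le C\eps^\beta$, for some $\beta\in(0,1]$. The velocity $F(\tilde x,u)\hat\theta(t)$ is admissible at $\tilde x$. Comparison with the exact solution for the same control yields
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\|\hat x-x\|_2^2\le C\big(\|\hat x-x\|_2^2+\eps^\beta+|\dot{\hat x}-F(\hat x,u)\hat\theta|\big),
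\end{align*}
and Gronwall's inequality gives $\alpha=\beta/2$.
\end{remark}

\section{Summary}\label{sec:summary}
We have shown that high-order approximation by finite elements with switch detection does not rely on finitely many switches, on transversality or on uniqueness. A Liouville condition for the frozen model suffices. Under this condition, all solutions of an analytic system in a compact set and on a bounded horizon are resolved to accuracy $\eps$ by polylogarithmically many elements. For nondegenerate frozen models the only alternative is order one.

Several questions remain open. Example~\ref{ex:spiral} shows that one logarithm is needed in Theorem~\ref{th:count}, but we do not know the best exponent $k$. Our converse concerns nondegenerate matrices and the piecewise constant system, so a particular nonlinear system may behave better than its frozen model. It also remains to understand when the sensitivities converge across a Zeno point, and how the discrete solutions constructed here can be computed efficiently.

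\appendix
\section{Auxiliary results needed for Section~\ref{sec:theory}}
The first lemma is a version of the doubling argument in \cite{PQS}.

\begin{lemma}\label{lem:doubling}
Let $w\ge0$ be bounded on an interval $\Omega$, let $w(t)>0$ and $L>0$. There is $\tau\in\Omega$ such that $m=w(\tau)>0$, $|\tau-t|\le Lm$, and $w\le2m$ on $\Omega\cap[\tau-Lm,\tau+Lm]$.
\end{lemma}
\begin{proof}
Start from $\tau_0=t$. As long as possible, choose $\tau_{n+1}\in\Omega$ with $|\tau_{n+1}-\tau_n|\le Lw(\tau_n)$ and $w(\tau_{n+1})>2w(\tau_n)$. Since $w$ is bounded, the process stops at some $\tau$. The total displacement is at most $Lw(\tau)(\frac12+\frac14+\dots)$.
\end{proof}

The second lemma says that a perturbed chain of integrators varies like a polynomial on all scales.

\begin{lemma}\label{lem:steady}
Let $\sigma\ge0$, $\delta\in(0,1]$, and let $w_0,\dots,w_{\nu-1}$ be Lipschitz vector functions on an interval of length at most $h\le1$. Suppose that
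\begin{align*}
|\dot w_j-w_{j+1}|\le B|w_0|\quad(j<\nu-1),\qquad|\dot w_{\nu-1}|\le B\big(\max_j|w_j|+\sigma h^{1-\nu}\big).
\end{align*}
Call a subinterval \emph{steady} if it contains a point $s$ such that $|w_0(t)-w_0(s)|\le\delta\max\{|w_0(s)|,\sigma\}$ for all its points $t$. Then the interval splits into at most $C\log(1/\eps)$ short or steady intervals, where $C$ depends only on $\nu$, $B$ and $\delta$.
\end{lemma}
\begin{proof}
Append the constant component $\sigma$ to $w_0$, and a zero component to the other $w_j$. The hypotheses are preserved, and now $|w_0|\ge\sigma$.

For a point $t$ and $0<\ell\le h$, define $W_j(\tau)=\ell^jw_j(t+\ell\tau)$ for $j<\nu$, and put $W_\nu=0$. Then $|\dot W_j-W_{j+1}|\le2B\ell|W|$ for all $j<\nu$. By Gronwall's inequality, for $|\tau|\le2$ in the domain,
\begin{align}\label{eq:taylor}
|W(\tau)|\le C|W(0)|,\qquad\Big|W_0(\tau)-\sum_{j<\nu}\frac{\tau^j}{j!}W_j(0)\Big|\le C\ell|W(0)| .
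\end{align}

Call $\ell$ \emph{pure for $t$} if one of the numbers $\ell^j|w_j(t)|$ is at least $10\,\nu!$ times each of the others. If $\ell$ is not pure, two of these numbers are nonzero and differ by a factor of less than $10\,\nu!$. Hence, for fixed $t$,
\begin{align}\label{eq:impure}
\text{the values $\log\ell$ with $\ell$ not pure lie in at most $\nu^2$ intervals of length $\log(10\,\nu!)$.}
\end{align}

After a preliminary splitting into $O(1)$ pieces, we may assume that the interval is so small that $C\ell\le1/(5\,\nu!)$ in \eqref{eq:taylor} for all distances $\ell$ in it. Let $s\neq t$, and suppose that $\ell=|s-t|$ is pure for $t$. Then \eqref{eq:taylor} with $\tau=\pm1$ gives $|w_0(s)|\ge|W(0)|/(2\,\nu!)$. Moreover, $|\dot w_0|\le C|W(0)|/\ell$ within distance $\ell$ of $s$. Consequently, every subinterval that contains $s$ and has length at most $c_1\ell$ is steady, where $c_1\in(0,1]$ depends only on $\nu$, $B$ and $\delta$.

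Now bisect recursively all intervals that are neither short nor steady. There are $O(\log(1/\eps))$ generations, so it suffices to bound the number of unsteady intervals in one generation. Let $\ell'$ be their common length. At the cost of a bounded factor, select a set $Z_0$ of their midpoints with mutual distances at least $\ell'/c_1$. By the previous paragraph, for distinct $s,t\in Z_0$ the distance $|s-t|$ is not pure for $t$.

Suppose that $\#Z_0>4^n$. By repeatedly choosing the fullest quarter of the convex hull, we find sets $Z_0\supseteq\dots\supseteq Z_n$, each with at least two points, such that $\diam Z_{i+1}\le\frac14\diam Z_i$. Fix $t\in Z_n$. Each $Z_i$ contains a point whose distance from $t$ lies between $\frac12\diam Z_i$ and $\diam Z_i$. This gives $n+1$ distances that are not pure for $t$, each at most half of the previous one. By \eqref{eq:impure}, $n$ is bounded in terms of $\nu$.
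\end{proof}

\begin{thebibliography}{99}

\bibitem{Acary}
V.~Acary and B.~Brogliato.
\newblock {\em Numerical Methods for Nonsmooth Dynamical Systems}.
\newblock Springer, 2008.

\bibitem{Baumrucker}
B.~T. Baumrucker and L.~T. Biegler.
\newblock MPEC strategies for optimization of a class of hybrid dynamic systems.
\newblock {\em Journal of Process Control}, 19:1248--1256, 2009.

\bibitem{Bernard}
A.~Bernard and A.~El~Kharroubi.
\newblock R\'egulations d\'eterministes et stochastiques dans le premier orthant de $\R^n$.
\newblock {\em Stochastics and Stochastics Reports}, 34:149--167, 1991.

\bibitem{BM}
E.~Bierstone and P.~D. Milman.
\newblock Semianalytic and subanalytic sets.
\newblock {\em Publications Math\'ematiques de l'IH\'ES}, 67:5--42, 1988.

\bibitem{CPS}
M.~K. Camlibel, J.-S. Pang, and J.~Shen.
\newblock Conewise linear systems: non-Zenoness and observability.
\newblock {\em SIAM Journal on Control and Optimization}, 45:1769--1800, 2006.

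\bibitem{Caponigro}
M.~Caponigro, R.~Ghezzi, B.~Piccoli, and E.~Tr\'elat.
\newblock Regularization of chattering phenomena via bounded variation controls.
\newblock {\em IEEE Transactions on Automatic Control}, 63:2046--2060, 2018.

\bibitem{DontchevLempio}
A.~Dontchev and F.~Lempio.
\newblock Difference methods for differential inclusions: a survey.
\newblock {\em SIAM Review}, 34:263--294, 1992.

\bibitem{Filippov}
A.~F. Filippov.
\newblock {\em Differential Equations with Discontinuous Righthand Sides}.
\newblock Kluwer, 1988.

\bibitem{GoebelTeel}
R.~Goebel and A.~R. Teel.
\newblock Preasymptotic stability and homogeneous approximations of hybrid dynamical systems.
\newblock {\em SIAM Review}, 52:87--109, 2010.

\bibitem{Harris}
C.~Harris.
\newblock On the rate of convergence of continuous-time fictitious play.
\newblock {\em Games and Economic Behavior}, 22:238--259, 1998.

\bibitem{HofbauerSandholm}
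J.~Hofbauer and W.~H. Sandholm.
\newblock Stable games and their dynamics.
\newblock {\em Journal of Economic Theory}, 144:1665--1693, 2009.

\bibitem{Kastner}
A.~Kastner-Maresch.
\newblock Implicit Runge--Kutta methods for differential inclusions.
\newblock {\em Numerical Functional Analysis and Optimization}, 11:937--958, 1990.

\bibitem{MondererShapley}
D.~Monderer and L.~S. Shapley.
\newblock Fictitious play property for games with identical interests.
\newblock {\em Journal of Economic Theory}, 68:258--265, 1996.

\bibitem{NovikovYakovenko}
D.~Novikov and S.~Yakovenko.
\newblock Trajectories of polynomial vector fields and ascending chains of polynomial ideals.
\newblock {\em Annales de l'Institut Fourier}, 49:563--609, 1999.

\bibitem{FESDstep}
A.~Nurkanovi\'c, A.~Pozharskiy, J.~Frey, and M.~Diehl.
\newblock Finite elements with switch detection for numerical optimal control of nonsmooth dynamical systems with set-valued Heaviside step functions.
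\newblock arXiv:2307.03482, 2023.

\bibitem{FESD}
A.~Nurkanovi\'c, M.~Sperl, S.~Albrecht, and M.~Diehl.
\newblock Finite elements with switch detection for direct optimal control of nonsmooth systems.
\newblock arXiv:2205.05337, 2022.

\bibitem{OrAmes}
Y.~Or and A.~D. Ames.
\newblock Stability and completion of Zeno equilibria in Lagrangian hybrid systems.
\newblock {\em IEEE Transactions on Automatic Control}, 56:1322--1336, 2011.

\bibitem{PangShen}
J.-S. Pang and J.~Shen.
\newblock Strongly regular differential variational systems.
\newblock {\em IEEE Transactions on Automatic Control}, 52:242--255, 2007.

\bibitem{PQS}
P.~Pol\'a\v{c}ik, P.~Quittner, and P.~Souplet.
\newblock Singularity and decay estimates in superlinear problems via Liouville-type theorems, I.
\newblock {\em Duke Mathematical Journal}, 139:555--579, 2007.

\bibitem{FESDpds}
A.~Pozharskiy, A.~Nurkanovi\'c, and M.~Diehl.
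\newblock Finite elements with switch detection for numerical optimal control of projected dynamical systems.
\newblock arXiv:2404.05367, 2024.

\bibitem{Simpson}
D.~J.~W. Simpson.
\newblock Refracting Filippov systems: sliding dynamics without sliding regions.
\newblock arXiv:2603.10333, 2026.

\bibitem{Stewart90}
D.~E. Stewart.
\newblock A high accuracy method for solving ODEs with discontinuous right-hand side.
\newblock {\em Numerische Mathematik}, 58:299--328, 1990.

\bibitem{Stewart96}
D.~E. Stewart.
\newblock A numerical method for friction problems with multiple contacts.
\newblock {\em The ANZIAM Journal}, 37:288--308, 1996.

\bibitem{StewartAnitescu}
D.~E. Stewart and M.~Anitescu.
\newblock Optimal control of systems with discontinuous differential equations.
\newblock {\em Numerische Mathematik}, 114:653--695, 2010.

\bibitem{Sussmann}
H.~J. Sussmann.
\newblock Bounds on the number of switchings for trajectories of piecewise analytic vector fields.
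\newblock {\em Journal of Differential Equations}, 43:399--418, 1982.

\bibitem{Thuan}
L.~Q. Thuan and M.~K. Camlibel.
\newblock On the existence, uniqueness and nature of Carath\'eodory and Filippov solutions for bimodal piecewise affine dynamical systems.
\newblock {\em Systems \& Control Letters}, 68:76--85, 2014.

\bibitem{Utkin}
V.~I. Utkin.
\newblock {\em Sliding Modes in Control and Optimization}.
\newblock Springer, 1992.

\end{thebibliography}
\end{document}
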